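\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,square]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}\newcommand{\Rc}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}\newcommand{\dw}{\,\mathrm{d}\bar\omega}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bs}{\mathbf{s}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bD}{\mathbf{D}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bm}{\mathbf{m}}\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}\DeclareMathOperator{\KL}{KL}
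\DeclareMathOperator{\CV}{CV}\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Exact Risk and Optimal Bandwidth for\\ Regularized Spectral Precision Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complex graphical lasso (CGLASSO) estimates the spectral precision matrix of a $p$-variate time series of length $n$ from a periodogram averaged over $2m+1$ frequencies. Existing theory bounds the bias caused by this averaging and needs it to vanish. It does not say what the bias does to the estimated network, or how to choose $m$ from data. We answer both questions when $p$ is proportional to $n$ and the network is a random graph whose edges vary with frequency. The discrete Fourier transforms (DFTs) in the window are then dependent, and their covariances differ by order one. For every limiting bandwidth and penalty, we find the exact limit of the Kullback--Leibler loss and of the law of the estimated entries. Smoothing bias from the rest of the network reaches each entry as Gaussian noise. For small $p/m$ and $m/n$, the noise variance and the loss per coordinate, minimized over the penalty, are both of order $p/m+(m/n)^4$. This holds even when every entry is linear in frequency, and it leads to a bandwidth of order $p^{1/5}n^{4/5}$. Finally, one held-out DFT suffices to tune the bandwidth and the penalty together. The rule satisfies an oracle inequality with leading constant one, in any dimension and without sparsity, and it attains the smallest limiting loss.
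\end{abstract}

\section{Introduction}

Let $X_t\in\RR^p$ be a centered stationary time series with spectral density $f(\omega)$. The spectral precision matrix $\Theta(\omega)=f(\omega)^{-1}$ describes conditional dependence among the components at frequency $\omega$ \citep{dahlhaus}. It is estimated from the DFTs
\[
d_k=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{-\ii t\omega_k},\qquad \omega_k=2\pi k/n .
\]
The CGLASSO of \citet{deb} treats $d_{j-m},\dots,d_{j+m}$ as a sample with covariance $f(\omega_j)$ and applies an $\ell_1$-penalized likelihood. The bandwidth $m$ determines both the size of this sample and the error of treating it as identically distributed. Those authors take $m=\lfloor\sqrt n\rfloor$ in their experiments and leave its selection open. Their motivating fMRI studies have about a thousand time points and up to eight hundred brain regions. We therefore study the bandwidth in the regime $p/n\to\delta\in(0,\infty)$.

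\subsection{Related works and knowledge gaps}

Error bounds for sparse spectral precision matrices are given by \citet{fiecas}, \citet{baek} and \citet{deb}. \citet{wang} penalize real and imaginary parts separately and obtain bounds that are uniform in frequency. Balancing their upper bound gives $m\approx n^{4/5}$ up to logarithms. \citet{krampe} and \citet{debkim} develop inference. These results concern graphs sparse enough for consistent estimation, with windows that shrink to a point. They do not give the loss incurred at a given bandwidth. They also do not cover networks with many weak edges, where $m$ must be of order $p$ and, for $p\asymp n$, the window cannot shrink.

Cross-validation of the Whittle likelihood goes back to \citet{hurvich} and \citet{beltrao}. Those criteria sum over all frequencies of a univariate series. We know of no earlier guarantee for choosing the bandwidth of a high-dimensional precision estimator at one frequency.

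Our proofs use several ideas from elsewhere. \citet{bayati} obtained the exact risk of the lasso by analyzing an iteration that approaches it, and \citet{maleki} treated the complex lasso. Our iteration is modeled on vector approximate message passing \citep{rangan}. One entrywise nonlinearity applied to an invariant random matrix is known to act as a linear map plus a Wigner matrix \citep{cheng,speicherwendel}; see also \citet{bernard}. To iterate this fact we use graph matrices \citep{ahn}, which \citet{jones} used for vector iterations. Closest in technique are \citet{potechin}, who use graph matrices with Wigner-like spectra to determine the Lov\'asz theta function of a random graph. \citet{chen} give a free-probabilistic state evolution for a discrepancy problem. None of these works involves temporal dependence or smoothing.

\subsection{Our contributions}

Theorem \ref{thm:exact} gives the exact behavior of CGLASSO on a window of fixed width, for both joint and separate penalties. Each estimated entry is a thresholded version of a linear function of its own true curve plus Gaussian noise. The parameters solve a finite system of equations with a unique solution. No incoherence condition is needed, and the averaged periodogram may be singular.

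Theorem \ref{thm:floor} shows that the bandwidth is limited by the network and not only by the smoothness of the individual entry. A pair of components that is conditionally independent throughout the band has no smoothing bias of its own. Its estimate still carries noise with variance at least of order $p/m+(m/n)^4$, whatever the penalty. This order is attained.

Theorem \ref{thm:cv} shows that a single DFT, left out of the window, is enough to choose among a large family of estimators at that frequency. It is non-asymptotic and needs no random graph model. With Theorem \ref{thm:exact}, it gives a data-driven choice of $m$ and of the penalty that attains the smallest limiting loss.

\subsection{Organization of the paper}

Section \ref{sec:method} describes the estimators and the tuning rule. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. The proofs are in Appendices \ref{app:supp}--\ref{app:aux}.

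\subsection{Notation}

For $p\times p$ matrices, $\Tr$ is the trace, $\tr=p^{-1}\Tr$, $\langle M,M'\rangle=\tr(M^\dagger M')$ and $\|M\|_2=p^{-1/2}\|M\|_F$. The spectral norm is $\|M\|$, the largest modulus of an entry is $\|M\|_\infty$, and $M^-$ is $M$ with its diagonal set to zero. We write $\avg$ for an average over ordered pairs $a\ne b$. For complex random variables, $\langle x,y\rangle=\EE\re(\bar xy)$.

Scalar functions act on self-adjoint elements through the spectrum, so $M\wedge K$ caps the eigenvalues at $K$. The \emph{overlap measure} of self-adjoint $M,M'$ is the probability measure $\varpi(E\times F)=\tr\{1_E(M)1_F(M')\}$. It satisfies $\tr\{u(M)v(M')\}=\iint u(x)v(x')\,\mathrm d\varpi$. In particular, Lipschitz functions are Lipschitz for $\|\cdot\|_2$. We put $\psi(x)=x-1-\log x$. ``With high probability'' means with probability tending to one, and $C$ is a constant that may change between lines.

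\section{Background and methods}\label{sec:method}

\subsection{CGLASSO with joint or separate penalty}

Let $N=2m+1$ and $\hat f=N^{-1}\sum_{|k-j|\le m}d_kd_k^\dagger$. We study
\begin{equation}\label{eq:est}
\hat\Theta=\argmin_{\Theta\succ0}\Big\{\Tr(\hat f\Theta)-\log\det\Theta+\lambda_n\sum_{a\ne b}\rho(\Theta_{ab})\Big\}.
\end{equation}
Here $\rho(z)=|z|$ is the joint penalty of \citet{deb}, or $\rho(z)=|\re z|+|\im z|$ is the separate penalty of \citet{wang}. The minimizer exists and is unique when the diagonal of $\hat f$ is positive. Let $\eta_u(z)=\argmin_x\{|x-z|^2/2+u\rho(x)\}$ be the soft thresholding map. For every $\alpha>0$, the optimality conditions give
\begin{equation}\label{eq:Rhat}
\hat\Theta_{ab}=\eta_{\lambda_n/\alpha}(\hat R_{ab})\quad(a\ne b),\qquad \hat R:=\hat\Theta+\alpha^{-1}(\hat\Theta^{-1}-\hat f).
\end{equation}
We measure accuracy by the Kullback--Leibler loss at $\omega_j$,
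\[
\KL(\Theta)=\Tr\{f(\omega_j)\Theta\}-\log\det\{f(\omega_j)\Theta\}-p .
\]

\subsection{Tuning with one held-out DFT}\label{sec:cv}

The \emph{punctured} CGLASSO is \eqref{eq:est} with $d_j$ left out of the average. Given positive definite candidates computed without $d_j$ and $d_{-j}$, we select a minimizer $\hat\Theta_{\CV}$ of
\[
\CV(\Theta)=d_j^\dagger\Theta d_j-\log\det\Theta .
\]
Each candidate is fitted once, and the choice is specific to the frequency $\omega_j$.

\section{Theoretical properties}\label{sec:theory}

\begin{assumption}[Bounded and Lipschitz spectrum]\label{as:f}
$X_t$ is Gaussian, $\M^{-1}I\preceq f(\omega)\preceq\M I$ for all $\omega$, and $f$ is $\mathcal L$-Lipschitz on the circle in spectral norm.
\end{assumption}

The exact results also need a model for the network on a compact interval $J_0\subset(0,\pi)$. Let $\xi\in\CC^q$ be a bounded random vector with $\EE\xi\xi^\dagger=I_q$, such that $\xi$, $\bar\xi$ and $\ii\xi$ have the same law. Let $\xi_{ab}$, $a<b$, be independent copies, and put $\xi_{ba}=\bar\xi_{ab}$ and $\xi_{aa}=0$. Let $A=(A_1,\dots,A_q)$ be the Hermitian matrices with entries $p^{-1/2}\xi_{ab}$. Fix Lipschitz functions $\phi_0:J_0\to\RR$ and $\phi:J_0\to\RR^q$ with $\M^{-1}<\phi_0\pm2|\phi|<\M$.

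\begin{assumption}[Random frequency-varying network]\label{as:net}
The spectral density is random. Given $A$ and $f$, the series is stationary Gaussian with spectral density $f$. With high probability, Assumption \ref{as:f} holds with fixed $\M,\mathcal L$, and
\[
\Theta(\omega)=\phi_0(\omega)I+\phi(\omega)^\top A\qquad\text{for all }\omega\in J_0 .
\]
\end{assumption}

Thus the entry $(a,b)$ is the curve $p^{-1/2}\phi(\omega)^\top\xi_{ab}$. An atom of $\xi$ at zero gives an Erd\H os--R\'enyi graph. The symmetries of $\xi$ hold, for example, if edges have no preferred direction and have uniformly random phase lags. Partial coherences are of order $n^{-1/2}$, so edges are neither invisible nor detected with certainty. No model is imposed outside $J_0$. Such processes exist: interpolate $\Theta$ linearly to $I$ at $0$ and $\pi$, and extend it by conjugation.

We work in the regime
\begin{equation}\label{eq:regime}
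p/n\to\delta,\qquad \omega_j\to\omega_0,\qquad 2\pi m/n\to h,\qquad \sqrt p\,\lambda_n\to\lambda,
\end{equation}
where $\delta,h,\lambda\in(0,\infty)$ and $J=[\omega_0-h,\omega_0+h]$ lies in the interior of $J_0$. Then $p/N\to\gamma:=\pi\delta/h$. We write $\mathrm d\bar\omega$ for the uniform probability on $J$, and $|E|$ for the mass it gives to $E$.

\subsection{The limiting equations}

We use free probability as in \citet{nica}. Let $(\mathcal N,\tr)$ be the tracial von Neumann algebra generated by free standard semicircular elements $\ba_1,\dots,\ba_q,\bs$ and a free Poisson measure $\bw$ on $J$ that is free from them. This means that $\bw(E)$ is additive in the interval $E$, has $k$th free cumulant $\gamma^{k-1}|E|$, and takes free values on disjoint intervals. The limits of $f(\omega)$ and $\hat f$ will be
\[
\bff_\omega=\{\phi_0(\omega)+\phi(\omega)^\top\ba\}^{-1},\qquad
\bS=\int_J\bff_\omega^{1/2}\,\bw(\mathrm d\omega)\,\bff_\omega^{1/2}.
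\]
The integral is a norm limit of Riemann sums (Lemma \ref{lem:S}).

Let $G$ be standard complex Gaussian, with $\EE|G|^2=1$, independent of $\xi$. Let $H_\beta(x)=(x+\sqrt{x^2+4\beta})/(2\beta)$, the positive solution of $\beta H-1/H=x$. For $c\in\RR$, $\kappa,\nu\in\RR^q$ and $\alpha,\beta,r,t>0$, define
\begin{align*}
\mu&=\kappa+\nu/\alpha,\qquad \tau=(1+\beta/\alpha)t,\qquad R=\mu^\top\xi+\tau G,&\theta&=\eta_{\lambda/\alpha}(R),\\
\bm&=\beta c+(\beta\kappa-\nu)^\top\ba+(\alpha+\beta)r\bs-\bS,&\bt&=H_\beta(\bm).
\end{align*}
The random variable $\theta$ will describe the entries of $\hat\Theta$, and the operator $\bt$ its spectrum. They must satisfy the $2q+5$ equations
\begin{equation}\label{eq:system}
\begin{gathered}
\tr\bt=c,\qquad \langle\theta,\xi_l\rangle=\langle\bt,\ba_l\rangle=\kappa_l\quad(l\le q),\qquad
\langle\theta,G\rangle=t,\qquad\langle\bt,\bs\rangle=r,\\
\EE|\theta|^2=\|\bt-c\|_2^2=|\kappa|^2+t^2+r^2 .
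\end{gathered}
\end{equation}

\begin{proposition}[Existence and uniqueness]\label{prop:exist}
The system \eqref{eq:system} has exactly one solution with $\alpha,\beta,r,t>0$.
\end{proposition}

The proof is in Appendix \ref{app:prop}. From now on these symbols denote the solution, and
\[
\Rc(h,\lambda):=\tr\big(\bff_{\omega_0}\bt-\log\bff_{\omega_0}-\log\bt\big)-1 .
\]

\subsection{Exact risk of CGLASSO}

\begin{theorem}[Exact asymptotics at every bandwidth]\label{thm:exact}
Under Assumption \ref{as:net} and \eqref{eq:regime}, the following hold in probability, for either penalty and with or without puncturing.
\begin{enumerate}
\item[(a)] The empirical law of $(\xi_{ab},\sqrt p\,\hat R_{ab},\sqrt p\,\hat\Theta_{ab})$, $a\ne b$, converges weakly to the law of $(\xi,R,\theta)$.
\item[(b)] The eigenvalue distribution of $\hat\Theta$ converges weakly to the law of $\bt$.
\item[(c)] $p^{-1}\KL(\hat\Theta)\to\Rc(h,\lambda)$. The same holds for $\hat\Theta\wedge K_n$ whenever $K_n\to\infty$.
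\item[(d)] For every fixed $K>\|\bt\|$,
\[
p^{-1}\|\hat\Theta\wedge K-\Theta(\omega_j)\|_F^2\to\{c-\phi_0(\omega_0)\}^2+\EE|\theta-\phi(\omega_0)^\top\xi|^2 .
\]
\end{enumerate}
\end{theorem}

The averaged periodogram estimates the mean of $f$ over the window. The inverse of this mean is generally dense, even if the graph is the same at all frequencies. Part (a) separates the resulting bias into two effects. The curve of the pair $(a,b)$ enters $\hat R_{ab}$ linearly, through $\mu^\top\xi_{ab}$. The curves of all other pairs enter only through Gaussian noise.

\begin{remark}[Edge selection]
Suppose $0<\PP(\xi=0)<1$. The variable $R$ has a density, and the law of large numbers applies to $1\{\xi_{ab}=0\}$. Hence (a) and \eqref{eq:Rhat} show that the false and true positive rates tend to $\PP(\theta\ne0\mid\xi=0)$ and $\PP(\theta\ne0\mid\xi\ne0)$. For the joint penalty the first is $\exp\{-\lambda^2/(\alpha\tau)^2\}$.

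If $\xi$ is circularly symmetric and $\mu\ne0$, the likelihood ratio of $R$ between edges and non-edges is strictly increasing in $|R|$. By the Neyman--Pearson lemma, the joint penalty then selects edges by the most powerful test based on its own $R$, and the separate penalty does not.
\end{remark}

\paragraph*{Proof sketch} We replace $\hat f$ by a matrix built from independent DFTs with different covariances. Part of the error is small in spectral norm, and the rest is small entrywise. Next we identify two orthogonal classes of random matrices. \emph{Chains} have Gaussian entries, and \emph{blocks} are free semicircular. The nonlinear part of an entrywise function of a chain is a block. The nonlinear part of a spectral function of blocks is a chain, and this includes the smoothing bias. Alternating the two operations gives an approximate solution of the optimality conditions. The objective is not strongly convex, so a final argument excludes low-rank discrepancies. Details are in Appendix \ref{pf:exact}.

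\subsection{The noise floor and the order of the bandwidth}

\begin{theorem}[Noise floor]\label{thm:floor}
Suppose that $\phi_0,\phi$ are twice continuously differentiable and that $\phi(\omega_0),\phi'(\omega_0)$ are linearly independent. There are $\epsilon_0,C>0$, not depending on $\delta$ or $h$, such that for either penalty and all $h,\gamma\le\epsilon_0$,
\[
C^{-1}(\gamma+h^4)\le\inf_{\lambda>0}\tau^2\le C(\gamma+h^4),\qquad
C^{-1}(\gamma+h^4)\le\inf_{\lambda>0}\Rc(h,\lambda)\le C(\gamma+h^4).
\]
\end{theorem}

Recall that $\gamma=\pi\delta/h$. For small $\delta$, the best window in this range has $h\asymp\delta^{1/5}$. This corresponds to $m\asymp p^{1/5}n^{4/5}$ and a loss per coordinate of order $(p/n)^{4/5}$.

\begin{remark}
The term $h^4$ is not the usual curvature bias. It is present when $\phi_0$ and $\phi$ are affine, so that averaging any entry of $\Theta$ over the window is exact. It is also present at pairs with $\xi_{ab}=0$, where $R=\tau G$. Giving such a pair a wider CGLASSO window, as its own smoothness would suggest, cannot bring its noise variance below order $\delta^{4/5}$ within the range of the theorem.
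\end{remark}

\paragraph*{Proof sketch} If $\tau$ is small, the limiting equations force $\bS$ to be close to the inverse of one shifted semicircular element, up to linear terms. The quadratic part of such an inverse has rank one. The quadratic part of $\bS$ is a weighted average of $\phi(\omega)\phi(\omega)^\top$, whose second eigenvalue is of order $h^2$. See Appendix \ref{pf:floor}.

\subsection{Optimality of the data-driven choice}

\begin{theorem}[Oracle inequality]\label{thm:cv}
Let Assumption \ref{as:f} hold, with any $n,p$ and $0<j<n/2$. Let $\Theta_1,\dots,\Theta_Q$ be functions of $\{d_k:k\not\equiv\pm j\}$ with $0\prec\Theta_i\preceq KI$, where $K\ge\M$. For $\epsilon\in(0,1/2)$, with probability at least $1-\epsilon$,
\[
\sqrt{\KL(\hat\Theta_{\CV})}\le\min_{i\le Q}\sqrt{\KL(\Theta_i)}+C\sqrt{K\{\log(Q/\epsilon)+p/n\}},
\]
where $C$ depends only on $\M$ and $\mathcal L$.
\end{theorem}

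The term $p/n$ accounts for the dependence between $d_j$ and the other DFTs. The candidates are arbitrary. They may use adaptive weights, or different bandwidths for different groups of entries.

\begin{corollary}[Optimal bandwidth and penalty]\label{cor:cv}
Let Assumption \ref{as:net} hold, with $p/n\to\delta$ and $\omega_j\to\omega_0$. Take as candidates the punctured estimators $\hat\Theta\wedge\log n$, for all $m\ge1$ whose window lies in $(0,\pi)$ and all $\sqrt p\,\lambda_n\in\{1/n,2/n,\dots,n\}$. Then
\[
p^{-1}\KL(\hat\Theta_{\CV})\le\inf_{h,\lambda}\Rc(h,\lambda)+o_P(1),
\]
where the infimum is over all $h,\lambda$ allowed in \eqref{eq:regime}.
\end{corollary}

Both proofs are in Appendix \ref{pf:cv}.

\section{Discussion}\label{sec:disc}

When the dimension is comparable to the length of the series, averaging periodograms turns the variation of the network across frequency into noise on every edge. We have determined this noise and the resulting loss exactly, and shown how to tune the estimator optimally from data.

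The exact results concern random graphs with degrees of order $p$, phase-symmetric edges and equal diagonal entries. They do not cover a fixed graph with strong edges, windows containing frequency zero, or the heterogeneous partial variances that motivate the adaptive estimator of \citet{deb}. Theorem \ref{thm:cv} needs no model for the graph. The Frobenius limit is proved only after capping the eigenvalues, because our argument controls large eigenvalues in trace norm. Theorem \ref{thm:floor} gives the order of the best bandwidth but no closed form for its constant. Exact results for penalties that couple all frequencies remain open.

\appendix

\section{Supplement for the theory of the averaged periodogram}\label{app:supp}

\subsection{Reduction to independent DFTs}

Let $S=\lambda\hat f/(\sqrt p\,\lambda_n)$, with $\hat f$ punctured or not. For Hermitian $E$, put
\[
\tn{E}=\inf\{\|E_1\|+\sqrt p\,\|E_2\|_\infty:E=E_1+E_2\}\ \ge\ \|E\|_2 .
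\]
Write $X$ as the output of the filter $f^{1/2}$ applied to Gaussian white noise with spectral density $I$, independent of $A$ and $f$. The DFTs $z_k$ of this noise in the window are independent standard complex Gaussian vectors. Let $F_\omega$ be the inverse square root of $\phi_0(\omega)I+\phi(\omega)^\top A$, after its eigenvalues are clipped to $[\M^{-1},\M]$. For a large constant $C_1$ and a partition $\mathcal P$ of $J$ into intervals $E_i$ with midpoints $x_i$, set
\[
\bar S=\Big(\frac1N\sum_{|k-j|\le m}F_{\omega_k}z_kz_k^\dagger F_{\omega_k}\Big)\wedge C_1,\qquad
S_{\mathcal P}=\sum_iF_{x_i}\{W(E_i)\wedge C_1\}F_{x_i},
\]
where $W(E)=N^{-1}\sum_{\omega_k\in E}z_kz_k^\dagger$. Sums over $k$ run over the window, and its $o(N)$ frequencies outside $J$ are assigned to the end intervals.

Call a random Hermitian matrix \emph{$L$-regular} if two conditions hold. It is an $Lp^{-1/2}$-Lipschitz function of a standard Gaussian vector, for the Frobenius norm. Its law is invariant under conjugation by signed permutation matrices.

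\begin{lemma}[Reduction]\label{lem:red}
$\tn{S-\bar S}\to0$ in probability. For every $\epsilon>0$ and all sufficiently fine $\mathcal P$, $\|\bar S-S_{\mathcal P}\|\le\epsilon$ with high probability. There are also jointly exchangeable $L_\epsilon$-regular matrices $A_l^\epsilon$ and $S^\epsilon\succeq0$ such that $\|A_l^\epsilon-A_l\|\le\epsilon$ and $\|S^\epsilon-\bar S\|\le\epsilon$ with high probability, $\|S^\epsilon\|\le L_\epsilon$, and $\EE S^\epsilon_{11}\ge1/(2\M)$ for large $p$.
\end{lemma}

\begin{proof}
We repeatedly use a standard consequence of a net argument. A centered Gaussian matrix with $O(p)$ rows and columns, whose vectorization has covariance at most $\epsilon^2I$, has norm at most $C\epsilon\sqrt p$ with high probability.

Approximate $f^{1/2}$ uniformly within $\epsilon$ by a Fej\'er mean $F'$ of degree $D=D(\epsilon)$. Let $X'$ be the output of $F'$. Let $X''$ be its output when the first $n$ noise vectors are extended periodically. The DFTs of $X''$ are exactly $F'(\omega_k)z_k$. By the Gaussian bound, the averaged periodogram of $X'$ is within $C\epsilon$ of that of $X$ in spectral norm, and that of $X''$ is within $C\epsilon$ of $\bar S$.

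An averaged periodogram has the form $(2\pi N)^{-1}\mathcal X^\top\Pi\mathcal X$, where $\mathcal X$ is the data matrix and $\Pi$ is an orthogonal projection. The series $X'$ and $X''$ differ at no more than $2D$ times. Each entry of the difference of their periodograms is therefore $N^{-1}$ times a sum of $O(D)$ products of two Gaussian variables with bounded variances. The largest entry is $O_P(p^{-1}\log p)$. The same bound holds for $d_jd_j^\dagger/N$, which accounts for puncturing. This proves the first claim. With high probability $\omega\mapsto F_\omega$ is Lipschitz in spectral norm, so the Gaussian bound also gives the second.

For the last claim, let $\varphi$ be the Brenier map from the standard Gaussian law on $\CC^q$ to the law of $\xi$. It is bounded. By uniqueness, it commutes with conjugation and with multiplication by $\ii$. On an enlarged probability space, $\xi_{ab}$ is the image under $\varphi$ of a Gaussian vector. Convolving $\varphi$ with a narrow Gaussian kernel gives a bounded Lipschitz map with the same symmetries that is arbitrarily close in $L^2$. Use it to define $A^\epsilon$. A Wigner matrix with bounded rescaled entries and entry variance $\sigma^2/p$ has norm $2\sigma+o_P(1)$, so $A_l^\epsilon-A_l$ is as small as required. Define $S^\epsilon$ as $S_{\mathcal P}$ with $A^\epsilon$ in place of $A$. It is a finite sum of products of bounded Lipschitz matrix functions, hence regular. The Gaussian bound shows that it is close to $\bar S$. Finally, $\EE S^\epsilon_{11}=\EE\tr S^\epsilon\ge\M^{-1}-o(1)$.
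\end{proof}

\subsection{Chains and blocks}

Let $\xi'_{ab}$ be an independent Hermitian array of standard complex Gaussian variables with zero diagonal. The \emph{base variable} of two nodes $a,b$ is $(\xi_{ab},\xi'_{ab})$. That of a frequency $k$ and a node $a$ is $z_{ka}$.

A \emph{diagram} $\Gamma$ is a finite simple graph with node vertices and frequency vertices, no edge between two frequency vertices, and two ordered node vertices called terminals. Each edge is oriented and carries a mean-zero polynomial in its base variable and the conjugate. Each frequency vertex carries a step function on $J$. For $a\ne b$, sum the product of these functions over all injective labelings of the vertices that give the terminals the labels $a,b$. Multiply by $p^{-1/2}$ for each interior node and $N^{-1/2}$ for each frequency vertex, and call the result $Z_\Gamma(a,b)$. Let $M_\Gamma$ have entries $p^{-1/2}Z_\Gamma(a,b)$ and zero diagonal.

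The \emph{link} $[\chi]$ is the path $a$--$k$--$b$ carrying $z_{ka}$, $\chi(\omega_k)$ and $\bar z_{kb}$. Define recursively:
\begin{itemize}
\item a \emph{bead} is a link, the complex conjugate of a link, or a block;
\item a \emph{chain} is a link, the conjugate of a link, or a series composition of at least two beads;
\item a \emph{block} is a nonempty parallel composition of chains and at most one edge between the terminals, other than a single chain.
\end{itemize}
The following facts hold by induction. Every vertex lies on a simple path between the terminals. Thus, after any vertex is deleted, each component contains a terminal. The interior of a chain is connected. No interior vertex of a block separates its terminals. The separating vertices of a chain are the joints between its beads and the frequency vertices of those beads that are not blocks.

For sequences of random matrices, put $\|M\|_*^2=\limsup_p\EE\|M\|_2^2$, and write $M\approx M'$ if $\|M-M'\|_*=0$. For scalars, $\approx$ means that the difference tends to zero in $L^2$. A \emph{word} is a series composition of links and blocks. The empty word has matrix $I$.

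\begin{lemma}[Products]\label{lem:prod}
\begin{enumerate}
\item[(i)] For chains and blocks, all moments of $Z_\Gamma$ are bounded, and $\langle\Gamma,\Gamma'\rangle:=\lim\EE\,\overline{Z_\Gamma}Z_{\Gamma'}$ exists. Chains are orthogonal to blocks. Words of different lengths are orthogonal. For equal lengths, the inner product is the product of those of the beads.
\item[(ii)] Let $\Gamma,\Gamma_1,\dots,\Gamma_k$ be chains, and let $Z_{\{\cdots\}}$ refer to parallel composition. Then
\[
Z_\Gamma Z_{\{\Gamma_1,\dots,\Gamma_k\}}\approx Z_{\{\Gamma,\Gamma_1,\dots,\Gamma_k\}}+\sum_i\langle\bar\Gamma,\Gamma_i\rangle Z_{\{\Gamma_l:l\ne i\}} .
\]
\item[(iii)] Let $\Gamma$ be a link or a block, let $\Gamma^\dagger$ be its conjugate reversal, and let $\Gamma_1\cdots\Gamma_k$ be a nonempty word. Then
\[
M_\Gamma M_{\Gamma_1\cdots\Gamma_k}\approx M_{\Gamma\Gamma_1\cdots\Gamma_k}+\langle\Gamma^\dagger,\Gamma_1\rangle M_{\Gamma_2\cdots\Gamma_k},
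\]
with the additional term $\sqrt\gamma\,M_{[\chi\chi']\Gamma_2\cdots\Gamma_k}$ if $\Gamma=[\chi]$ and $\Gamma_1=[\chi']$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In a nonzero term of a moment, every base variable occurs at least twice. Hence so does every interior label, which gives the bound. In a second moment, the two labelings must cover the same edges. The limit is therefore a sum over isomorphisms that fix the terminals. Such isomorphisms preserve the separating vertices and their order, which gives the other claims.

For (ii) and (iii), call the two factors $\Gamma$ and $\Gamma'$, with $v$ and $v'$ interior vertices. Expand the product according to which further pairs of vertices, one from each factor, receive the same label. Say $s$ pairs are matched. On each doubled edge, split the product of the two polynomials into its mean and a mean-zero remainder, and delete the edge in the first case. In a resulting term, let $u$ be the number of summed vertices and let $\mathcal I$ be the set of those left without edges.

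Two labelings are orthogonal in $L^2$ unless the other $u-|\mathcal I|$ summed vertices carry the same set of labels. The unnormalized second moment of the term is therefore $O(p^{u+|\mathcal I|})$. This remains true with bounded deterministic coefficients. Note also that every vertex of $\mathcal I$, and each of its neighbors, is common to both factors.

(ii) Here $u=v+v'-s$, so the normalized second moment is $O(p^{|\mathcal I|-s})$. It tends to zero unless all matched vertices lie in $\mathcal I$. Then $\mathcal I$ is a union of components of the interior of each factor. Either it is empty, or the matching is an isomorphism of $\Gamma$ with one $\Gamma_i$. Summing over the labels of $\mathcal I$ gives the stated terms.

(iii) Consider $\sqrt p$ times an entry $(a,b)$ with $a\ne b$, and call the summed middle terminal $o$. Now $u=v+v'+1-s$, and the normalized second moment is again $O(p^{|\mathcal I|-s})$. There are $s+1$ common vertices, so a term survives only if at most one of them is outside $\mathcal I$. If $\mathcal I$ is empty, then $s=0$, which gives the concatenation.

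Otherwise, since $\Gamma$ is connected and $a\notin\mathcal I$, exactly one common vertex $w$ is outside $\mathcal I$. Then $\mathcal I$ is a union of components of $\Gamma-w$ that avoids $a$, so it is the component of $o$. Similarly it is the component of $o$ in $\Gamma'-w$, and it avoids $b$. Thus $w=a$ or $w$ separates the terminals of $\Gamma$.

If $w=a$, the matching maps all of $\Gamma$ onto the part of $\Gamma'$ before a joint. This is the first joint, since $\Gamma$ has no separating node. These terms sum to the stated contraction. If $w$ separates $\Gamma$, then $\Gamma$ is a link, $w$ is its frequency vertex and $\mathcal I=\{o\}$. So $\Gamma_1$ is also a link. The sum over $o$ and the normalizations leave the factor $\sqrt{p/N}\to\sqrt\gamma$.

For a diagonal entry, the same count gives second moment $O(p^{|\mathcal I|-s-1})$. A term survives only if $\mathcal I$ contains $o$ and all matched vertices. By connectedness, the two diagrams then coincide. The entry tends in $L^2$ to $\langle\Gamma^\dagger,\Gamma'\rangle$, which is zero unless $k=1$. This is the contraction onto the empty word.
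\end{proof}

A \emph{chain sequence} is a $\|\cdot\|_*$-limit of finite linear combinations of chain matrices. \emph{Block sequences} are defined likewise. The $A_l$ are block sequences. Chain sequences, block sequences and $I$ are mutually orthogonal for $\lim\EE\langle\cdot,\cdot\rangle$.

\begin{lemma}[Entrywise functions]\label{lem:entry}
Let $V$ be a chain sequence with zero diagonal, jointly exchangeable with the base variables. Suppose $\|V\|_*=t>0$ and $V_{12}$ has the same law as $\ii V_{12}$. Then $(\xi_{12},\sqrt p\,V_{12})\to(\xi,tG)$ in the Wasserstein distance $W_2$. If $\varphi$ is Lipschitz and $\varphi(\xi,tG)$ is orthogonal to $1,G,\bar G$ in complex $L^2$, then the matrix with off-diagonal entries $p^{-1/2}\varphi(\xi_{ab},\sqrt p\,V_{ab})$ and zero diagonal is a block sequence.
\end{lemma}

\begin{proof}
Lemma \ref{lem:prod}(ii) is the recursion that defines Wick products. Its errors vanish in every $L^k$, by (i) and interpolation. So a parallel composition of chains is asymptotically their Wick product. These compositions have mean zero, and hence the moments of chains converge to those of a Gaussian family. Chains at $(a,b)$ do not use $\xi_{ab}$, so they are independent of it. Approximating $V$ by a finite combination $V^0$ gives the first claim, and the symmetry identifies the covariance.

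Replacing $V$ by $V^0$ changes $\varphi$ by an arbitrarily small amount in $L^2$. Under the limit law of $(\xi_{12},\sqrt p\,V^0_{12})$, approximate $\varphi$ in $L^2$ by a finite sum of polynomials in $\xi$ times Wick monomials. By the moment bounds, the approximation error converges to its value under the limit law. Split each polynomial in $\xi$ into its mean and a mean-zero part. Every resulting term is asymptotically a combination of blocks, except the constant and the terms linear in $V^0$ and $\bar V^0$. The coefficients of these tend to zero as $V^0\to V$, by the orthogonality assumption.
\end{proof}

\subsection{Spectral functions}

Let $\mathcal B$ be the Hilbert space generated by blocks under $\langle\cdot,\cdot\rangle$. Let $\mathcal F$ be the full Fock space over $L^2(J,\mathrm d\bar\omega)\oplus\mathcal B$, with vacuum $\Omega$ and creation operators $\ell(\cdot)$. By Lemma \ref{lem:prod}(i), the map $\Gamma_1\otimes\dots\otimes\Gamma_k\mapsto M_{\Gamma_1\cdots\Gamma_k}$ extends to an isometry $x\mapsto M(x)$ on finite linear combinations.

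We say that $M$ \emph{represents} $x\in\mathcal F$ if $\|M-M(x')\|_*\to0$ as finite combinations $x'$ tend to $x$. In that case $\tr M\to\langle\Omega,x\rangle$ in $L^2$, since nonempty words have zero diagonal. A sequence $T$ with bounded spectral norms \emph{acts as} an operator $\mathbf t$ if $TM$ represents $\mathbf tx$ whenever $M$ represents $x$. This property is preserved by sums, products and uniform limits.

By Lemma \ref{lem:prod}(iii), left multiplication by a finite Hermitian combination $B$ of blocks corresponds, on finite combinations of words, to $\ell(B)+\ell(B)^*$. The diagonal entries of $W(E)$ tend to $|E|$ in every $L^k$, and $W(E)^-=\sqrt{p/N}\,M_{[1_E]}$. So $W(E)$ corresponds to
\[
\bw(E)=|E|+\sqrt\gamma\,\{\ell(1_E)+\ell(1_E)^*\}+\gamma\Lambda(E),
\]
where $\Lambda(E)$ projects onto tensors whose first factor lies in $L^2(E)$. These are the standard Fock space models of a free semicircular family and a free Poisson measure free from it \citep[Lectures 7 and 13]{nica}. We take $\ba_l=\ell(A_l)+\ell(A_l)^*$. Any Hermitian unit vector of $\mathcal B$ orthogonal to the $A_l$ gives a copy of $\bs$.

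\begin{lemma}[The operator $\bS$]\label{lem:S}
The Riemann sums defining $\bS$ converge in norm. Let $\bD=\bS-\int\bff_\omega\dw$ and $v_\omega=\tr\bff_\omega$. Then $\|\bD\|\le\M(2\sqrt\gamma+\gamma)$. For $\bx$ in the algebra generated by $\ba$ and $\bs$,
\[
\tr(\bx\bD)=0,\qquad \tr(\bx\bD^2)=\gamma\int v_\omega\tr(\bx\bff_\omega)\dw .
\]
In particular, $\bS$ is not in the $L^2$-closure of that algebra.
\end{lemma}

\begin{proof}
For a partition, write $\ell_i=\ell(1_{E_i})$ and $\Lambda_i=\Lambda(E_i)$. Then $\ell_i^*\bx\ell_k=1_{i=k}|E_i|\tr\bx$ and $\Lambda_i\bx\Lambda_k=1_{i=k}\Lambda_i\tr\bx$. Hence, for coefficients in the same algebra, $\sum_i\bx_i\ell_i\bx_i'$ and $\sum_i\bx_i\Lambda_i\bx_i'$ have norm at most $\max_i\|\bx_i\|\max_i\|\bx_i'\|$. This gives the convergence and the norm bound. Since $\ell_i^*$ and $\Lambda_i$ annihilate $\bx\Omega$, the vector $\bD\Omega$ is the limit of $\sqrt\gamma\sum_i\bff_{x_i}^{1/2}\ell_i\bff_{x_i}^{1/2}\Omega$. The two traces follow.
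\end{proof}

\begin{lemma}[Spectral functions]\label{lem:spec}
$F_\omega^{\pm2}$ acts as $\bff_\omega^{\pm1}$, and $\bar S$ acts as $\bS$. Let $B$ be a Hermitian block sequence orthogonal to the $A_l$, with $\|B\|_*=\sigma>0$, and let $\bs$ correspond to $B/\sigma$. For $u_0\in\RR$, $u\in\RR^q$ and bounded Lipschitz $\varphi$,
\[
\varphi(u_0I+u^\top A+B-\bar S)\quad\text{represents}\quad\varphi(u_0+u^\top\ba+\sigma\bs-\bS)\,\Omega .
\]
\end{lemma}

\begin{proof}
We first prove a general principle. Suppose $T$ is Hermitian, $\mathbf t$ is bounded and self-adjoint, and $TM(x)$ represents $\mathbf tx$ for every finite combination $x$. Then $\varphi(T)$ acts as $\varphi(\mathbf t)$ for every bounded continuous $\varphi$.

To see this, let $M$ represent $x$ and let $\zeta\notin\RR$. Choose a finite combination $y$ close to $(\mathbf t-\zeta)^{-1}x$. Then $(T-\zeta)M(y)$ is close to $M$. Since $\|(T-\zeta)^{-1}\|\le|\im\zeta|^{-1}$, the matrix $(T-\zeta)^{-1}M$ is close to $M(y)$. This proves the principle for resolvents. The Stone--Weierstrass theorem extends it to functions vanishing at infinity. If $\chi$ is continuous with compact support and equals one on the spectrum of $\mathbf t$, then $(1-\chi)(T)$ acts as zero, and so does $\varphi(T)(1-\chi)(T)$. This gives the general case.

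The principle applies to $F_\omega^{\pm1}$ and $W(E)\wedge C_1$. So $S_{\mathcal P}$ acts as the corresponding Riemann sum. By Lemmas \ref{lem:red} and \ref{lem:S}, and the moment bounds for $M(x)$, $\bar S$ acts as $\bS$. The principle now gives the last claim when $B$ is a finite combination of blocks. The general case follows because $\varphi$ is Lipschitz for $\|\cdot\|_2$ on both sides.
\end{proof}

\section{Proof of Proposition \ref{prop:exist}: Existence and uniqueness}\label{app:prop}

We work in two real Hilbert spaces: $L^2(\xi,G)$ and the self-adjoint part of $L^2(\mathcal N)$. A superscript $\perp$ denotes projection orthogonal to $\xi_1,\dots,\xi_q,G$ in the first, and to $1,\ba_1,\dots,\ba_q,\bs$ in the second. By the definitions of $\eta$ and $H_\beta$, the system \eqref{eq:system} is equivalent to $\bt>0$ and
\begin{align}
\theta&=\kappa^\top\xi+tG+\theta^\perp,&\|\theta^\perp\|_2&=r,&y&:=\nu^\top\xi+\beta tG-\alpha\theta^\perp\in\lambda\partial\rho(\theta),\label{eq:ent}\\
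\bt&=c+\kappa^\top\ba+r\bs+\bt^\perp,&\|\bt^\perp\|_2&=t,&\by&:=\bt^{-1}-\bS=\nu^\top\ba-\alpha r\bs+\beta\bt^\perp.\label{eq:spe}
\end{align}
Consider the convex program of minimizing $\tr(\bS\bx-\log\bx)+\lambda\EE\rho(x)$ over $\bx>0$ and $x$, subject to
\[
\langle\bx,\ba_l\rangle=\langle x,\xi_l\rangle\quad(l\le q),\qquad \|\bx^\perp\|_2\le\langle x,G\rangle,\qquad\|x^\perp\|_2\le\langle\bx,\bs\rangle .
\]
The function $-\tr\log\bx$ is convex and lower semicontinuous on $L^2$. Its subdifferential is $\{-\bx^{-1}\}$ if $\bx^{-1}\in L^2$ and is empty otherwise, and it is strictly monotone. These standard facts reduce to scalar ones through the overlap measure.

\emph{A minimizer exists.} Suppose a feasible sequence has bounded objective and diverging norm, and divide it by its norm. Since $\tr\log\bx\le\log\|\bx\|_2$, the rescaled sequence has $\tr(\bS\bx)\to0$ and $\EE|x|\to0$. Hence $x\to0$ weakly, and the constraints give $\bx=c'+r'\bs+o(1)$. As $\tr(\bS\bs)=0$ and $\tr\bS>0$, we get $c'\to0$. Positivity gives $|r'|\le2c'\to0$, and then $x^\perp\to0$. So the rescaled sequence tends to zero in norm, a contradiction. Weak compactness now gives a minimizer $(\bt,\theta)$. Define $c,\kappa,r,t$ as its coefficients.

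The point $(1+\bs/4,\,G/4)$ is strictly feasible, and the equality constraints can be perturbed freely through $x$. Hence there are multipliers $\nu\in\RR^q$ and $k_1,k_2\ge0$, satisfying complementary slackness, with
\begin{equation}\label{eq:kkt}
\bt^{-1}-\bS=\nu^\top\ba+k_1\mathbf e-k_2\bs,\qquad \nu^\top\xi+k_1G-k_2e\in\lambda\partial\rho(\theta).
\end{equation}
Here $\mathbf e$ and $e$ are subgradients of $\|(\cdot)^\perp\|_2$ at $\bt$ and $\theta$. We cannot have $t=k_1=0$. Otherwise $\bt^\perp=0$, and \eqref{eq:kkt} expresses $\bS$ through $\ba$ and $\bs$, contrary to Lemma \ref{lem:S}.

\emph{$k_2>0$.} Suppose $k_2=0$. Since $\partial\rho$ and $\xi$ are bounded, $k_1=0$, and so $t>0$. Then $\bt^{-1}=\bS+\nu^\top\ba$ is fixed by the automorphism $\bs\mapsto-\bs$. Thus $r=0$ and $\theta=\kappa^\top\xi+tG$. Given $\xi$, the norm $\rho$ would have the same subgradient at almost every point of $\CC$, which is impossible.

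\emph{$r>0$.} Let primes denote images under $\bs\mapsto-\bs$. By \eqref{eq:kkt} and $k_2>0$, we have $\bt\ne\bt'$. Strict monotonicity gives
\[
0>\langle\bt-\bt',\bt^{-1}-\bt'^{-1}\rangle=k_1\langle\bt-\bt',\mathbf e-\mathbf e'\rangle-4k_2r\ge-4k_2r .
\]

\emph{$t,k_1>0$.} We now have $\|\theta^\perp\|_2=r$ and $e=\theta^\perp/r$. Put $\alpha=k_2/r$ and $\tau=t+k_1/\alpha>0$. The second relation in \eqref{eq:kkt} says that $\theta=\eta_{\lambda/\alpha}(R)$ with $R=(\kappa+\nu/\alpha)^\top\xi+\tau G$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
t=\tfrac12\,\tau\,\EE\operatorname{div}\eta_{\lambda/\alpha}(R).
\end{equation}
Almost everywhere, the divergence is zero where $\theta=0$ and lies in $[1,2]$ where $\theta\ne0$. Both events have positive probability, so $0<t<\tau$. Thus $k_1>0$ and $\|\bt^\perp\|_2=t$. With $\beta=k_1/t$ we obtain \eqref{eq:ent} and \eqref{eq:spe}.

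\emph{Uniqueness.} Any solution is feasible and satisfies \eqref{eq:kkt} with $k_1=\beta t$ and $k_2=\alpha r$, so it solves the program. Two solutions therefore minimize the same Lagrangian. By strict monotonicity they have the same $\bt$, and \eqref{eq:spe} recovers all the parameters from $\bt$. \qed

\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{thm:exact}: Exact asymptotics}\label{pf:exact}

Put
\[
g(\Theta)=\lambda p^{-2}\sum_{a\ne b}\rho(\sqrt p\,\Theta_{ab}),\qquad \mathcal E_S(\Theta)=\langle S,\Theta\rangle-\tr\log\Theta+g(\Theta).
\]
The estimator \eqref{eq:est} is the minimizer of $\mathcal E_S$ times a factor tending to one, so we let $\hat\Theta$ denote that minimizer. Then
\begin{equation}\label{eq:opt}
\hat Y:=\hat\Theta^{-1}-S\in\partial g(\hat\Theta),\qquad\langle S,\hat\Theta\rangle+g(\hat\Theta)=1 .
\end{equation}
Every subgradient of $g$ has zero diagonal and entries of modulus at most $2\lambda/\sqrt p$. Fix $K_-,K>0$ such that the spectrum of $\bt$ lies in $(K_-,K)$.

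A quantity indexed by $i$ is \emph{negligible} if $\lim_{i\to\infty}\limsup_p\PP(|\cdot|>\epsilon)=0$ for every $\epsilon>0$. A matrix $M$ is negligible if $\|M\|_2$ is. It is \emph{small in measure} if $\avg(\sqrt p\,|M_{ab}|\wedge1)$ is negligible. We use three lemmata, proved afterwards.

\begin{lemma}[Approximate solutions]\label{lem:iter}
There are Hermitian matrices $\Theta_i,R_i$, $i\ge0$, with $R_i$ of zero diagonal, that are permutation-equivariant Lipschitz functions of $(A,\bar S,\xi'/\sqrt p)$, with constants not depending on $p$. Let $T_i$ have entries $p^{-1/2}\eta_{\lambda/\alpha}(\sqrt p\,R_{i,ab})$, and put $Y_i=\alpha(R_i-T_i)\in\partial g(T_i)$. Then:
\begin{enumerate}
\item[(i)] $\Theta_i$ has spectrum in $[K_-,K]$, and $\varphi(\Theta_i)$ represents a copy of $\varphi(\bt)\Omega$ for Lipschitz $\varphi$;
\item[(ii)] $(\xi_{12},\sqrt p\,R_{i,12})\to(\xi,R)$ in $W_2$;
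\item[(iii)] $\Theta_i-cI-T_i$ and $\Theta_i^{-1}-S-Y_i$ are negligible.
\end{enumerate}
\end{lemma}

\begin{lemma}[A priori bounds]\label{lem:apriori}
(i) There is $C_0$ such that, with high probability, $\tr\Theta\le C_0\{\langle S,\Theta\rangle+g(\Theta)\}$ for all $\Theta\succeq0$. (ii) For every $\epsilon>0$ there is $C_\epsilon$ such that, with high probability, some $\Theta^\#\succ0$ has $\|\Theta^\#\|_2\le C_\epsilon$ and $\mathcal E_S(\Theta^\#)\le\mathcal E_S(\hat\Theta)+\epsilon$.
\end{lemma}

\begin{lemma}[Low-rank perturbations]\label{lem:rank}
The empirical law of $(\xi_{ab},\sqrt p\,R_{i,ab})$ converges weakly in probability to the law of $(\xi,R)$. Let $E$ be any random Hermitian matrix of rank $o_P(p)$, and let $U\subset\CC$ be an open disc. If $\avg\,1\{\sqrt p\,R_{i,ab}\in U\}(\sqrt p\,|E_{ab}|\wedge1)$ is negligible, then $E$ is small in measure.
\end{lemma}

\emph{Step 1: the value.} We have $g(\Theta^\#)\ge\langle Y_i,\Theta^\#\rangle$, while $g(\Theta_i)-\langle Y_i,\Theta_i\rangle$ is negligible. By convexity, up to a negligible term,
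\[
\mathcal E_S(\Theta^\#)-\mathcal E_S(\Theta_i)\ge\langle S-\The_i^{-1}+Y_i,\ \Theta^\#-\Theta_i\rangle .
\]
The right side is negligible because $\|\Theta^\#\|_2\le C_\epsilon$. Since $\epsilon$ is arbitrary, $\mathcal E_S(\Theta_i)-\mathcal E_S(\hat\Theta)$ is negligible. Let $\varpi$ be the overlap measure of $\hat\Theta$ and $\Theta_i$. By \eqref{eq:opt},
\begin{equation}\label{eq:gap}
\mathcal E_S(\Theta_i)-\mathcal E_S(\hat\Theta)=\iint\psi(x'/x)\,\mathrm d\varpi+\{g(\Theta_i)-\langle\hat Y,\Theta_i\rangle\}.
\end{equation}
Both terms are nonnegative, so both are negligible.

\emph{Step 2: the spectrum.} In the first term, $x'\in[K_-,K]$. It follows that $\varphi(\hat\Theta)-\varphi(\Theta_i)$ is negligible for every bounded continuous $\varphi$ on $(0,\infty)$. With Lemma \ref{lem:iter}(i), this proves (b). Let $\bar\Theta$ be $\hat\Theta$ with eigenvalues clipped to $[K_-,K]$. Then $\bar\Theta-\Theta_i$ and $\bar\Theta^{-1}-\Theta_i^{-1}$ are negligible. By (b), $\hat\Theta-\bar\Theta$ and $\hat\Theta^{-1}-\bar\Theta^{-1}$ have rank $o_P(p)$.

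\emph{Step 3: the entries of $\hat Y$.} By \eqref{eq:gap}, $g(T_i)-\langle\hat Y,T_i\rangle$ is negligible. It is a normalized sum of nonnegative terms $\lambda\rho(x)-\re(\bar yx)$, with $x=\sqrt p\,T_{i,ab}$ and $y=\sqrt p\,\hat Y_{ab}$. Choose a disc $U$ on whose closure $\eta_{\lambda/\alpha}$ has positive real and imaginary parts. For $\sqrt p\,R_{i,ab}\in U$, the norm $\rho$ is differentiable at $x$, so the term vanishes only at $y=\sqrt p\,Y_{i,ab}$. By compactness, it is bounded below when $y$ is bounded away from this point. Hence $\hat Y-Y_i$ is small in measure on these entries.

But $\hat Y-Y_i$ differs negligibly from $\hat\Theta^{-1}-\bar\Theta^{-1}$, which has low rank. By Lemma \ref{lem:rank}, $\hat Y-Y_i$ is small in measure.

\emph{Step 4: the entries of $\hat\Theta$.} Now take $U=\{|z|<\lambda/(2\alpha)\}$. On the corresponding entries, $T_{i,ab}=0$ and $\sqrt p\,|Y_{i,ab}|<\lambda/2$. If $\hat\Theta_{ab}\ne0$, then $\sqrt p\,|\hat Y_{ab}|\ge\lambda$. By Step 3, this occurs on a negligible fraction of these entries. Also, $\hat\Theta-cI-T_i$ differs negligibly from the low-rank matrix $\hat\Theta-\bar\Theta$. By Lemma \ref{lem:rank}, $\hat\Theta-T_i$ is small in measure. So is $\hat R-R_i$, which proves (a).

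\emph{Step 5: the losses.} Let $P=\hat\Theta-\hat\Theta\wedge K\succeq0$. Then $\hat\Theta-P-\Theta_i$ is negligible, and $P$ is small in measure. Use
\[
\rho(x+z)\ge\rho(x)+\rho(z)-2\min\{\rho(x),\rho(z)\}
\]
with the rescaled entries of $T_i$ and $P$. The average of the minimum is negligible, since the entries of $\sqrt p\,T_i$ have bounded second moments. Also, $\langle S,\Theta_i\rangle+g(T_i)-1$ is negligible by Lemma \ref{lem:iter}(iii). Comparing with \eqref{eq:opt} gives $\langle S,P\rangle+g(P)\to0$. By Lemma \ref{lem:apriori}(i), $\tr P\to0$.

Consequently $\langle f(\omega_j),\hat\Theta-\Theta_i\rangle$ is negligible. We have $\mathcal E_S(\hat\Theta)=1-\tr\log\hat\Theta$, and the same identity holds for $\Theta_i$ up to a negligible term. So Step 1 shows that $\tr\log\hat\Theta-\tr\log\Theta_i$ is negligible. Lemmas \ref{lem:spec} and \ref{lem:iter}(i) now give (c). Capping at $K_n\ge K$ changes $p^{-1}\KL$ by at most $C\tr P$. The same two lemmata give the limit $\|\bt-\bff_{\omega_0}^{-1}\|_2^2$ in (d), which has the stated value by \eqref{eq:system}. \qed

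\subsubsection{Proof of Lemma \ref{lem:iter}: Approximate solutions}

Let $\bar H$ be $H_\beta$ with values clipped to $[K_-,K]$. Start from $B_0=r\xi'/\sqrt p$, and define
\begin{align*}
M_i&=\beta cI+(\beta\kappa-\nu)^\top A+(\alpha+\beta)B_i-\bar S,&\Theta_i&=\bar H(M_i),\\
V_i&=(\Theta_i-\kappa^\top A-B_i)^-,&R_i&=\mu^\top A+(1+\beta/\alpha)V_i,\\
B_{i+1}&=T_i-\kappa^\top A-V_i .
\end{align*}
These maps are Lipschitz. They commute with conjugation by permutation matrices and by diagonal matrices with entries in $\{\pm1,\pm\ii\}$. Such conjugations preserve the law of the inputs.

We claim that $B_i$ is a block sequence of norm $r$, orthogonal to the $A_l$, and that $V_i$ is a chain sequence of norm $t$. This holds for $B_0$. If it holds for $B_i$, Lemma \ref{lem:spec} gives (i). By \eqref{eq:spe}, $\Theta_i-cI-\kappa^\top A-B_i$ represents $\bt^\perp\Omega$. That vector lies in the Fock space over $L^2(J)\oplus\operatorname{span}(A_1,\dots,A_q,B_i)$, and is orthogonal to $\Omega$, the $A_l$ and $B_i$. It therefore involves only links and words of length at least two. So $V_i$ is a chain sequence of norm $t$, and Lemma \ref{lem:entry} gives (ii).

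As a function of $(\xi,G)$, the residual $\theta^\perp$ commutes with conjugation and with multiplication by $\ii$. Together with $\langle\theta^\perp,G\rangle=0$, this makes it orthogonal to $1,G,\bar G$ in complex $L^2$. Lemma \ref{lem:entry} and \eqref{eq:ent} then give the claim for $B_{i+1}$.

Both $M_i$ and $\beta\Theta_i-\Theta_i^{-1}$ represent $\bm\Omega$. Hence
\begin{equation}\label{eq:four}
\begin{aligned}
\Theta_i&\approx cI+\kappa^\top A+V_i+B_i,&\Theta_i^{-1}-\bar S&\approx\nu^\top A+\beta V_i-\alpha B_i,\\
T_i&=\kappa^\top A+V_i+B_{i+1},&Y_i&=\nu^\top A+\beta V_i-\alpha B_{i+1}.
\end{aligned}
\end{equation}
Write $\Delta B_i=B_i-B_{i-1}$, and similarly for the other sequences. Monotonicity of $\partial g$ gives $\langle\Delta T_i,\Delta Y_i\rangle\ge0$. The bound $\Theta_i\preceq KI$ gives $\langle\Delta\Theta_i,\Delta(\Theta_i^{-1})\rangle\le-K^{-2}\|\Delta\Theta_i\|_2^2$. Since chains and blocks are orthogonal, \eqref{eq:four} turns these inequalities into
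\[
\alpha\|\Delta B_{i+1}\|_*^2\le\beta\|\Delta V_i\|_*^2\le(\alpha-K^{-2})\|\Delta B_i\|_*^2 .
\]
So $\|\Delta B_i\|_*\to0$ geometrically. Now \eqref{eq:four} and Lemma \ref{lem:red} give (iii). \qed

\subsubsection{Proof of Lemma \ref{lem:apriori}: A priori bounds}

For $\Theta\succeq0$ and Hermitian $E$,
\begin{equation}\label{eq:dual}
|\langle E,\Theta\rangle|\le C\,\tn{E}\,\{\tr\Theta+g(\Theta)\}.
\end{equation}

(i) Fix a small $\epsilon_0$, and apply Lemma \ref{lem:thr} to $S^{\epsilon_0}$ with a large threshold. With high probability, $\langle S^{\epsilon_0},\Theta\rangle\ge\tr\Theta/(3\M)-Cg(\Theta)$ for all $\Theta\succeq0$. By \eqref{eq:dual}, the same holds with $4\M$ in place of $3\M$ for every $S'\succeq0$ with $\tn{S'-S^{\epsilon_0}}\le2\epsilon_0$. Since $\langle S',\Theta\rangle\ge0$, this proves (i). It also proves (i), with the same $C_0$, for $S^\epsilon$ in place of $S$ when $\epsilon\le\epsilon_0$.

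(ii) For $0<\sigma<1$, let $\Theta^\#$ minimize $\mathcal E_{S^\epsilon}(\Theta)+\sigma\|\Theta\|_2^2/2$. Stationarity under scaling gives
\[
\langle S^\epsilon,\Theta^\#\rangle+g(\Theta^\#)+\sigma\|\Theta^\#\|_2^2=1 .
\]
Thus $M=\sigma\Theta^\#$ has $\|M\|_2\le\sigma^{1/2}$. Proximal maps are nonexpansive, so $M$ is an equivariant $1$-Lipschitz function of $S^\epsilon$. It is therefore $L_\epsilon$-regular for every $\sigma$. Lemma \ref{lem:thr} with threshold $\sigma^{1/4}$ gives $\tn{M}\le C(1+L_\epsilon)\sigma^{1/12}$ with high probability.

The matrix $\Theta^\#$ also minimizes $\mathcal E_{S^\epsilon}+\langle M,\cdot\rangle$, and $\langle M,\Theta^\#\rangle\ge0$. Hence $\mathcal E_{S^\epsilon}(\Theta^\#)\le\mathcal E_{S^\epsilon}(\hat\Theta)+\langle M,\hat\Theta\rangle$. By (i), $\tr\Theta+g(\Theta)\le C_0+1$ at both $\hat\Theta$ and $\Theta^\#$. So \eqref{eq:dual} gives
\[
\mathcal E_S(\Theta^\#)\le\mathcal E_S(\hat\Theta)+C\epsilon+C(1+L_\epsilon)\sigma^{1/12},\qquad\|\Theta^\#\|_2\le\sigma^{-1/2}.
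\]
Choose $\epsilon$ small, and then $\sigma$ small. \qed

\subsubsection{Proof of Lemma \ref{lem:rank}: Low-rank perturbations}

Fix $i$ and a bounded Lipschitz $\varphi$. Let $\mathcal D$ be a deterministic family of sets of off-diagonal positions, with $\log|\mathcal D|=o(p^2)$. We claim that
\begin{equation}\label{eq:unif}
\max_{D\in\mathcal D}\Big|p^{-2}\sum_{(a,b)\in D}\{\varphi(\xi_{ab},\sqrt p\,R_{i,ab})-\EE\varphi(\xi,R)\}\Big|\to0\quad\text{in probability.}
\end{equation}
Replace $(A,\bar S)$ by $(A^\epsilon,S^\epsilon)$. Uniformly in $D$, this changes the normalized sum by at most $C_i\epsilon$ with high probability, and its mean by at most $C_i\epsilon+o(1)$. The new sum is an $O(1/p)$-Lipschitz function of a Gaussian vector. A fixed deviation from its mean has probability at most $2e^{-c'p^2}$, where $c'>0$ does not depend on $p$ or $D$. The original means tend to zero uniformly in $D$, by exchangeability and Lemma \ref{lem:iter}(ii). A union bound, followed by $\epsilon\to0$, proves \eqref{eq:unif}. The first assertion is the case where $D$ contains all positions.

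Choose integers $1\le k_p=o(p)$ with $\operatorname{rank}E\le k_p$ with high probability. Write $E=E_1E_2^\dagger$ with $p\times k_p$ factors. For fixed $u>0$, the set $D=\{(a,b):a\ne b,\ p|E_{ab}|^2>u^2\}$ is determined by the signs of $p^2$ polynomials of degree four in $4pk_p$ real variables. By Warren's theorem \citep{warren}, $s$ polynomials of bounded degree in $v\le s$ variables have at most $(Cs/v)^v$ sign patterns. The possible sets $D$ thus form a family with $\log|\mathcal D|=o(p^2)$.

Apply \eqref{eq:unif} to a nonzero Lipschitz function of the second argument with $0\le\varphi\le1_U$. Since $R$ has a positive density, $\EE\varphi(R)>0$. The hypothesis then forces $|D|/p^2\to0$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:floor}: Noise floor}\label{pf:floor}

Constants here do not depend on $h,\gamma,\lambda$. We write $\|\cdot\|_1=\tr|\cdot|$.

\emph{Uniform bounds.} By Lemma \ref{lem:S} and the symmetry of the window,
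\begin{equation}\label{eq:Sf}
\|\bS-\bff_{\omega_0}\|\le C(\sqrt\gamma+h^2).
\end{equation}
So $C^{-1}\le\bS\le C$ for small $\epsilon_0$. By \eqref{eq:ent} and \eqref{eq:spe}, $\tr(\bS\bt)=1-\langle y,\theta\rangle\le1$ and $\tr\bt^{-1}=\tr\bS$. Hence $C^{-1}\le c\le C$.

Let $\bx=\kappa^\top\ba+r\bs$ and $\by_1=\nu^\top\ba-\alpha r\bs$. A standard semicircular element has norm two, so its inner product with a positive element is at most twice that element's trace. Therefore $\|\bx\|_2\le2c$ and $\|\by_1\|_2\le4\tr\bS$.

We use free integration by parts \citep[Chapter 8]{mingo}: if $\bm-\sigma\bs$ is free from $\bs$, then $\tr\{\bs\varphi(\bm)\}$ is $\sigma$ times the mean divided difference of $\varphi$ at two independent draws from the law of $\bm$. Let $Z$ be the product of two independent draws from the law of $\bt$. The equation $\langle\bt,\bs\rangle=r$ becomes $(\alpha+\beta)\,\EE\{Z/(1+\beta Z)\}=1$, that is,
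\[
\alpha=\frac{\EE\{1/(1+\beta Z)\}}{\EE\{Z/(1+\beta Z)\}} .
\]
Chebyshev's association inequality gives $c^{-2}=1/\EE Z\le\alpha\le\EE Z^{-1}=(\tr\bS)^2$. Thus $C^{-1}\le\alpha\le C$.

Identify $\RR^q$ with the real span of the $A_l$. The trace $v_\omega$ solves $\phi_0v-|\phi|^2v^2=1$ with $v_\omega|\phi(\omega)|<1$. Multiplying by $\bff_\omega^{-1}$ verifies the expansion
\begin{equation}\label{eq:exp}
\bff_\omega\Omega=\sum_{k\ge0}(-1)^kv_\omega^{k+1}\phi(\omega)^{\otimes k}.
\end{equation}
For a unit vector $e$ in the plane spanned by $\phi(\omega_0)$ and $\phi'(\omega_0)$, put $\bz_e=(e^\top\ba)^2-1$. Then $\|\bz_e\|=3$ and $\bz_e\Omega=e\otimes e$. Taylor's formula and linear independence give, uniformly in $e$,
\begin{equation}\label{eq:h2}
\int\{e^\top\phi(\omega)\}^2\dw\ge h^2/C .
\end{equation}

\emph{Lower bound for $\tau$.} We may assume that $\tau$ is below a small constant. Since $\bt>0$, the negative part of $c+\bx$ has $L^2$ norm at most $t\le\tau$. As $\bx$ is semicircular, this forces $\|\bx\|_2\le0.6c$. Hence
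\[
w_\omega:=c-v_\omega\kappa^\top\phi(\omega)\ge0.4c .
\]
Expand $\bt\bt^{-1}=1$ by \eqref{eq:spe}. Using $t\le\tau$, $\beta t\le\alpha\tau$ and the Cauchy--Schwarz inequality, we find that
\[
\mathbf r:=(c+\bx)(\bS+\by_1)-1\qquad\text{satisfies}\qquad\|\mathbf r\|_1\le C\tau .
\]
By Lemma \ref{lem:S} and \eqref{eq:exp},
\[
\tr(\mathbf r\bD)=\tr\{(c+\bx)\bD^2\}=\gamma\int v_\omega^2w_\omega\dw\ge\gamma/C .
\]
Since $\|\bD\|\le C\sqrt\gamma$, this gives $\tau\ge\sqrt\gamma/C$. Next choose $e$ in the plane above, orthogonal to $\kappa$. Then $(c+\bx)\bz_e\Omega=c\,e\otimes e+\bx\Omega\otimes e\otimes e$. By \eqref{eq:exp} and \eqref{eq:h2},
\[
\tr(\bz_e\mathbf r)=\int v_\omega^3w_\omega\{e^\top\phi(\omega)\}^2\dw\ge h^2/C .
\]
So $\tau\ge h^2/C$.

\emph{Lower bound for $\Rc$.} We may assume that $\epsilon^2:=\Rc(h,\lambda)$ is small. Multiplicativity of the Fuglede--Kadison determinant gives $\epsilon^2=\tr\psi(\bff_{\omega_0}^{1/2}\bt\bff_{\omega_0}^{1/2})$. Since $|x-1|\le C\{\sqrt{\psi(x)}+\psi(x)\}$, we get $\|\bt-\bff_{\omega_0}^{-1}\|_1\le C\epsilon$. In particular, $|\kappa|\ge|\phi(\omega_0)|/2$. As $r\le2c$, it follows that $\|\theta\|_2^2\le C(|\kappa|^2+t^2)$. H\"older's inequality gives
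\[
|\kappa|^2+t^2=\langle\theta,\kappa^\top\xi+tG\rangle\le C\,\PP(\theta\ne0)^{1/4}(|\kappa|^2+t^2).
\]
By \eqref{eq:stein}, $\alpha/(\alpha+\beta)=t/\tau\ge\PP(\theta\ne0)/2\ge1/C$. Thus $\beta\le C$.

It follows that $\bm=\beta(c+\bx)-\by_1-\bS$ has bounded norm, and so $\bt\ge1/C$. Consequently $\|\bt^{-1}-\bff_{\omega_0}\|_1\le C\epsilon$. If $\bz$ is orthogonal to $1,\ba,\bs$, then \eqref{eq:spe} gives
\[
\langle\bz,\bS-\bff_{\omega_0}\rangle=\langle\bz,\bt^{-1}-\bff_{\omega_0}\rangle-\beta\langle\bz,\bt-\bff_{\omega_0}^{-1}\rangle\le C\epsilon\|\bz\| .
\]
Taking $\bz=\bD$ gives $\sqrt\gamma\le C\epsilon$. Taking $\bz=\bz_e$ with $e\perp\phi(\omega_0)$ gives $h^2\le C\epsilon$.

\emph{Upper bounds.} Fix $h,\gamma$ and let $\lambda\to0$. Since $\|\by\|_2=\|y\|_2\le2\lambda$, we have $\by_1\to0$ in norm and $\beta t\to0$. The lower bound on $\tau=t+\beta t/\alpha$ keeps $t$ away from zero, so $\beta\to0$. Hence $\bm\to-\bS$ and $\bt\to\bS^{-1}$ in norm. The limits of $\tau^2$ and $\Rc$ are both at most $C\|\bS^{-1}-\bff_{\omega_0}^{-1}\|^2$. Now apply \eqref{eq:Sf}. \qed

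\subsection{Proof of Theorem \ref{thm:cv} and Corollary \ref{cor:cv}: Oracle inequality}\label{pf:cv}

The functions $\Delta_k(\omega)=(2\pi n)^{-1/2}\sum_{t=1}^ne^{\ii t(\omega-\omega_k)}$ are orthonormal on the circle, and $\EE d_kd_l^\dagger=\int\Delta_k\bar\Delta_lf$. The covariance of the full vector of DFTs therefore has spectrum in $[\M^{-1},\M]$. For a unit vector $v$, Bessel's inequality gives
\[
\sum_k\big|\{\EE d_kd_j^\dagger-1_{k=j}f(\omega_j)\}v\big|^2\le\int|\Delta_j(\omega)|^2\|f(\omega)-f(\omega_j)\|^2\,\mathrm d\omega\le C/n ,
\]
because $|\Delta_j(\omega)|^2\le C/\{n\operatorname{dist}(\omega,\omega_j)^2\}$. The same holds for $-j$.

Pass to real and imaginary parts, and condition on the DFTs with $k\not\equiv\pm j$. The conditional mean of $d_j$ has covariance at most $C/n$. The conditional covariance is bounded below, and is within $Cn^{-1/2}$ in spectral norm of that of a circular Gaussian vector with covariance $f(\omega_j)$. A linear transformation of the conditional residual therefore gives
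\[
d_j=z+e .
\]
Here $z$ is circular Gaussian with covariance $f(\omega_j)$, independent of all the candidates, and $e$ is Gaussian with covariance at most $C/n$.

Put $u=\log(8Q/\epsilon)$ and $w=u+p/n$. Let $E_i=\Theta_i-\Theta(\omega_j)$ and $k_i=\KL(\Theta_i)$. Then $\|E_i\|\le K$. The inequality $(x-1)^2\le2\max(1,x)\psi(x)$ gives $\|E_i\|_F^2\le CKk_i$. Apply Gaussian concentration to $e$. Conditionally on the candidates, apply Gaussian concentration and Bernstein's inequality for quadratic forms to $z$. With probability at least $1-\epsilon$, for all $i$,
\[
|e|^2\le Cw,\qquad|E_iz|\le C(\sqrt{Kk_i}+K\sqrt u),\qquad|z^\dagger E_iz-\Tr\{f(\omega_j)E_i\}|\le C(\sqrt{Kk_iu}+Ku).
\]
Since $\CV(\Theta_i)-\CV(\Theta(\omega_j))-k_i=d_j^\dagger E_id_j-\Tr\{f(\omega_j)E_i\}$, it follows that
\[
|\CV(\Theta_i)-\CV(\Theta(\omega_j))-k_i|\le C(\sqrt{Kwk_i}+Kw).
\]
Compare the selected candidate with the best one and complete the square. This gives the theorem.

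For the corollary, condition on $f$ and take $K=\log n$, $Q\le n^3$ and $\epsilon=1/n$. The squared remainder is $O(\log^2n)=o(p)$. Every admissible $(h,\lambda)$ is approached by a sequence of candidates, whose loss divided by $p$ tends to $\Rc(h,\lambda)$ by Theorem \ref{thm:exact}(c). \qed

\section{Auxiliary results}\label{app:aux}

The following lemma adapts the covariance thresholding argument of \citet{deshpande} to regular matrices.

\begin{lemma}[Thresholding a regular matrix]\label{lem:thr}
Let $M$ be $L$-regular with $\EE\|M\|_2^2\le\epsilon^2$, and let $u\ge\epsilon$, where $L,\epsilon,u$ are fixed and positive. With high probability,
\[
M=(\EE M_{11})I+M'+M'',\qquad\sqrt p\,\|M'\|_\infty\le u,\qquad\|M''\|\le CL(\epsilon/u)^{1/3},
\]
where $M'$ has zero diagonal and $C$ is universal.
\end{lemma}

\begin{proof}
By Gaussian concentration, the diagonal entries are uniformly within $o_P(1)$ of their mean. Let $T$ be obtained from $M^-$ by soft thresholding the modulus of each entry at $u/\sqrt p$. It is $L$-regular, and it suffices to bound $\|T\|$.

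Each row of $M$ has mean squared norm at most $\epsilon^2$. By concentration, the event $\mathcal G$ that all rows have norm at most $2\epsilon$ has high probability. On $\mathcal G$, each row of $T$ has at most $4p\epsilon^2/u^2$ nonzero entries. Invariance under sign changes gives $\EE T=\EE(T1_{\mathcal G})=0$.

Put $s=(u/\epsilon)^{1/2}$. Take a $1/4$-net of the unit sphere of $\CC^p$ with at most $9^{2p}$ points. Split each point as $x=x'+x''$, where $x'$ keeps the coordinates of modulus at most $s/\sqrt p$. Then $x''$ has at most $p/s^2$ nonzero coordinates, and
\[
x^\dagger Tx=x''^\dagger Tx''+\re\{(x+x'')^\dagger Tx'\}.
\]

The first term is at most the largest norm of a principal submatrix of size $\lfloor p/s^2\rfloor$. Nets for all such submatrices have $\exp\{Cps^{-2}\log(es)\}$ points in total. Each quadratic form is centered and $Lp^{-1/2}$-Lipschitz. So the first term is at most $CLs^{-1}\sqrt{\log(es)}$ with high probability.

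For the second term, compare two outcomes in $\mathcal G$. The difference of the two matrices $T$ has at most $8p\epsilon^2/u^2$ nonzero entries per row. By the Cauchy--Schwarz inequality on this support, the term is Lipschitz on $\mathcal G$ with constant $L'=CLs\epsilon/(u\sqrt p)$. Extend it to the whole Gaussian space with the same constant. Its conditional mean on $\mathcal G$ is zero, so the mean of the extension is $O(L')$. Concentration and a union bound over the net bound the second term by $CLs\epsilon/u=CL/s$ with high probability.

Thus $\|T\|\le CLs^{-1}\sqrt{\log(es)}\le CL(\epsilon/u)^{1/3}$.
\end{proof}

\end{document}
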